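# Interference Queueing Networks: Stability Beyond the Full-Buffer Threshold on Infinite Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identical queues on $\mathbb Z^d$, each served at a rate that decreases with the interference from the non-empty queues around it. Sarotte, Soprano-Loto and Baccelli proved that the stability threshold of a finite torus is its full-buffer service rate. We show that the infinite network can do strictly better than its own full-buffer rate $\mu^*$. Let $R$ be the sum of the relative service gains that one idle transmitter gives to the others in an otherwise busy network. If $R>1$, then in every dimension the infinite network, started empty, is stable with finite mean delay for an interval of arrival rates above $\mu^*$. At these rates all large tori are transient, but their mean queues stay bounded for an exponentially long time. In dimension one, the tail of the stationary queue length at these rates lies between two power laws. The condition $R>1$ is also necessary when the rate function is concave. For Shannon rates it is sufficient, and we give a separate condition that excludes any gain. Finally, for every rate function considered, the mean delay of a large torus stays bounded up to its threshold if $R>1$ and diverges if $R<1$.

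## 1 Introduction

### 1.1 Motivation

A wireless transmitter with an empty buffer creates no interference. The full-buffer model ignores this, and one would like to know how much capacity it overlooks. Sarotte, Soprano-Loto and Baccelli [1] answered the question for a symmetric network on a finite torus: it overlooks none. Above the full-buffer rate, with positive probability no queue ever empties, so the benefit of silence is never collected.

In [1] the torus stands for a window in a much larger homogeneous network. The instability argument, however, needs all queues to be congested together. In an infinite network, a congested region is surrounded by queues that still fall silent and may drain it from the outside. We examine this under the physical assumptions of [1]:

- **Homogeneous links.** All queues have the same Poisson arrival rate and exponential file sizes.
- **On–off interference.** A transmitter interferes exactly when its queue is non-empty.
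- **Regular geometry.** Transmitters form a lattice, and the path loss depends only on distance.
- **Instantaneous adaptation.** The service rate is a fixed decreasing function of the current interference.

Does the infinite network have the same threshold as its tori? If not, which parameter decides? What remains of the difference in a large finite network?

### 1.2 Related Work

Queues coupled through their busy indicators are solvable for two servers [2] and are a standard model of inter-cell interference [3]. Stability criteria for finitely many such queues are given in [4]. The closest work is [1], which determines the threshold of the torus, introduces two mean-field approximations, and leaves the critical arrival rate open beyond two queues.

On infinite grids, Sankararaman, Baccelli and Foss [5] treat interference proportional to queue lengths. They obtain stability under the same condition as on tori. Transient finite networks whose *mean-field* limit has a stationary regime were found by Baccelli, Rybko, Shlosman and Vladimirov [6], and a related metastability appears in [7]. We know of no earlier proof of such a discrepancy for a homogeneous lattice of interfering queues with a fixed path loss.

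The value $R=1$ has a diffusive counterpart. Reflected Brownian motion in an orthant is well posed when its feedback matrix has spectral radius below one [8]. Baker, Hambly and Jettkant [9] show that, with nondegenerate noise, it breaks down in finite time otherwise. Projecting on a Perron vector, as in our Lemma 4.4, is the natural argument in that setting. It is also classical that boundary behaviour can make a zero-drift walk positive recurrent [10].

Our passage to infinite volume uses a block construction in the manner of [11] and a contour argument in the tradition of Toom [12]. The stability theorems for eroders [12, 13] concern finitely many states and do not cover the unbounded backlogs met here.

### 1.3 Contributions

Our main result is that the infinite network is stable strictly beyond $\mu^*$ whenever an explicit number $R$ exceeds one (Theorem 3.1). One can think of $R$ as a reproduction number for idleness: a unit of idle time at one queue saves $R$ units of service time elsewhere. The theorem needs no large-range or weak-coupling limit, and it holds in dimension one.

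There are two obstacles. The first is that the gains of simultaneously idle queues do not add, so $R$ describes the dynamics only while at most one queue is empty. We prove that, at critical load, simultaneous idleness is either negligible or produces much more idle time than a random walk would. When $R>1$, a large block therefore drains itself and its neighbours.

The second obstacle is that, above $\mu^*$, the interior of a congested region keeps growing while its boundary is drained. Each layer then takes longer to clear than the previous one, and a region of width $w$ can last for a time exponential in $w$. We show that the congested periods form a forest in space-time, and we bound their lengths by a recursion on this forest.

We then describe the new regime. Whenever the threshold exceeds $\mu^*$, stability is lost abruptly, and stationary queues above $\mu^*$ have heavy tails. When $R>1$, large tori are positive recurrent at their threshold and metastable just above it. When $R<1$, they are not positive recurrent at their threshold.

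Two limitations should be stated. Our proof uses compactness and gives no numerical value for the gain in capacity. For Shannon rates on the infinite lattice, a gap remains between our conditions for a gain and for no gain.

### 1.4 Structure of the paper

Section 2 defines the model and Section 3 states the results. Section 4 proves them in the same order. Section 5 lists open problems, and the Appendix contains the construction of the process.

## 2 Setting, notation, and assumptions

### 2.1 Key physical quantities

Fix $d\ge1$. The interference between two sites at displacement $j\ne0$ is $l_j=\ell(|j|)\ge0$, and $l_0=0$. We assume throughout that:

- $\ell(1)>0$ and $\xi:=\sum_{j\in\mathbb Z^d}l_j<\infty$;
- the rate function $g:[0,\xi]\to(0,\infty)$ is Lipschitz and strictly decreasing.

The main example is the Shannon rate with signal-to-noise ratio $\sigma>0$,
$$g(x)=\log_2\Big(1+\frac{\sigma}{1+x}\Big).$$
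The normalisation of [1] is $\sigma=1$. Define the full-buffer rate, the relative gains, and their sum by
$$\mu^*=g(\xi),\qquad r_j=\frac{g(\xi-l_j)}{g(\xi)}-1,\qquad R=\sum_j r_j<\infty .$$

On the torus $(\mathbb Z/N\mathbb Z)^d$, $N\ge2$, we use the periodic distance and write $\xi_N,\mu_N^*,R_N$ for the corresponding quantities. Then $\mu_N^*\ge\mu^*$, $\mu_N^*\to\mu^*$ and $R_N\to R$.

### 2.2 Description of the system and notation

**Markovian description.** The state is the vector $q=(q_i)$ of queue lengths. Put
$$\eta_i=\mathbf 1_{\{q_i>0\}},\qquad \zeta_i=1-\eta_i,\qquad I_i=\sum_j l_{j-i}\eta_j,\qquad \mu_i=g(I_i).$$
With arrival rate $\lambda>0$, the generator is
$$\mathcal Lf(q)=\sum_i\Big[\lambda\big(f(q+e_i)-f(q)\big)+\mu_i\eta_i\big(f(q-e_i)-f(q)\big)\Big].$$

**Dynamical description.** Let $A_i$ be Poisson processes of rate $\lambda$ and $D_i$ unit Poisson measures on $\mathbb R_+^2$, all independent. The process $Q(t)=(q_i(t))$ solves
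$$q_i(t)=q_i(0)+A_i[0,t]-\int_0^t\!\!\int_{\mathbb R_+}\eta_i(s^-)\mathbf 1_{\{u\le\mu_i(Q(s^-))\}}D_i(ds,du).\tag{2.1}$$
For a finite set $S$, the *$S$-chain* is obtained by running the queues in $S$ and counting all others as permanently busy. All processes are coupled through the same Poisson points. The comparisons we use are collected in Lemma A.1.

**Stability.** The infinite network is *stable* if $q_0(t)$ is tight when $Q(0)=0$. In that case $Q(t)$ converges in law to a translation-invariant stationary distribution $\pi_\lambda$. Otherwise $q_0(t)\to\infty$ in probability. Let $\lambda_c$ be the supremum of the stable arrival rates. Comparison with $M/M/1$ queues gives $\mu^*\le\lambda_c\le g(0)$.

The torus is positive recurrent for $\lambda<\mu_N^*$ and transient for $\lambda>\mu_N^*$. This is [1, Theorem 3.1], whose proof applies in any dimension.

## 3 Main Results

### 3.1 Stability Region

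**Theorem 3.1 (Stability beyond the full-buffer rate).** *If $R>1$, then $\lambda_c>\mu^*$. More precisely, for every $p\ge1$ there are $\delta>0$ and $C<\infty$ such that the infinite network, started empty, satisfies*
$$\sup_{t\ge0}\mathbb E[q_0(t)^p]\le C\qquad\text{for all }\lambda\le(1+\delta)\mu^*.$$

For $\mu^*<\lambda\le(1+\delta)\mu^*$, the infinite network thus has a stationary regime, with finite mean delay by Little's law. At the same arrival rate, every sufficiently large torus is transient.

**Remark 3.2.** Here are three Shannon examples with $R>1$.

- Take $d=1$, $\sigma=1$ and $\ell(x)=2x^{-3}$, which belongs to the path-loss family of [1]. Then $r_{\pm1}>0.467$ and $r_{\pm2}>0.041$.
- Take $d=1$, $\sigma=200$ and $\ell(x)=100x^{-4}$, so that the nearest interferer is 3 dB weaker than the signal. Then $r_{\pm1}>0.52$.
- Take any $d$, $\sigma$ and $\ell$, and multiply $\ell$ by a large constant. As the constant grows, $\liminf R\ge\sum_j l_j/(\xi-l_j)>1$.

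**Proposition 3.3 (No gain).** *We have $\lambda_c=\mu^*$ in each of the following cases:*

*(a) $g$ is concave and $R\le1$;*

*(b) $g$ is a Shannon rate and $1+\sum_j l_j\cos(\theta\cdot j)\ge0$ for all $\theta\in\mathbb R^d$.*

For concave $g$, and in particular for affine $g$, we therefore have $\lambda_c>\mu^*$ if and only if $R>1$. Case (b) covers the path losses $(1+Ax)^{-C}$ with $C>d$ and $Ae^{-Cx}$ with $A\le1$. These are positive definite, with value at most one at the origin.

**Proposition 3.4 (Abrupt loss of stability).** *If $\lambda_c>\mu^*$, the infinite network is stable at $\lambda=\lambda_c$.*

In that case the long-run idle probability jumps from a positive value to zero as $\lambda$ passes $\lambda_c$.

### 3.2 Stationary distribution

Below $\mu^*$, stationary queue lengths are dominated by geometric variables. The extra capacity comes with much heavier tails.

**Theorem 3.5 (Heavy tails).** *Let $\lambda>\mu^*$. There is $C<\infty$ such that every stationary distribution $\pi$ of the infinite network satisfies*
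$$\pi(q_0\ge k)\ge\exp\big(-C(\log k)^d\big),\qquad k\ge2 .$$

In dimension one, with $R>1$ and $\mu^*<\lambda\le(1+\delta)\mu^*$, Theorems 3.1 and 3.5 give
$$k^{-C}\le\pi_\lambda(q_0\ge k)\le C'k^{-p}.$$

The number $R$ also decides the boundary case left open in [1], for all large tori, provided $R\ne1$.

**Theorem 3.6 (The torus at its threshold).**

*(a) If $R_N<1$, the torus is not positive recurrent at $\lambda=\mu_N^*$, and its stationary mean queue length diverges as $\lambda\uparrow\mu_N^*$.*

*(b) If $R>1$, then for every $p\ge1$ there are $N_0$ and $C$ with the following property. For all $N\ge N_0$ and $\lambda\le\mu_N^*$, the torus is positive recurrent and the stationary $p$-th moment of $q_0$ is at most $C$.*

**Remark 3.7.** The replica approximation of [1] has a busy probability $x$ solving $\lambda=xg(\xi_Nx)$. For Shannon rates the right side is increasing, so the predicted delay always diverges at $\mu_N^*$. When $R>1$ and $N$ is large, the ratio of predicted to true mean delay is therefore unbounded. The second approximation of [1] solves
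$$\lambda=\Phi(x):=x\,\mathbb E\,g\Big(\sum_j\theta_jl_j\Big),$$
with independent Bernoulli$(x)$ marks $\theta_j$. It does detect our criterion, since $\Phi'(1)=\mu_N^*(1-R_N)$.

### 3.3 Long Time behavior

**Theorem 3.8 (Metastability of large tori).** *Assume $R>1$ and let $p\ge1$. There are $\delta,c>0$ and $C,N_0<\infty$ such that, for $N\ge N_0$ and $\lambda\le(1+\delta)\mu^*$, the torus started empty satisfies*
$$\mathbb E[q_0(t)^p]\le C\qquad\text{for all }t\le e^{cN}.$$

Slightly above $\mu^*$, a large torus does eventually explode, but its queues stay of order one for an exponentially long time first.

## 4 Proofs

### 4.1 Stability Region

Until the end of Section 4.1.4, time is rescaled so that the full-buffer rate is $1$. Put
$$X_i(t)=A_i[0,t]-D_i([0,t]\times[0,1]),$$
and write $\operatorname{osc}$ for supremum minus infimum. A busy queue is served at rate at least $1$, so
$$q_i(t)\le q_i(s)+\operatorname{osc}_{[s,t]}X_i.\tag{4.1}$$
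The term $q_i(s)$ can be dropped if queue $i$ is empty at some time in $[s,t]$. Doob's inequality gives a universal constant $C_0$ such that
$$\mathbb E\exp\big(M^{-1}\operatorname{osc}_{[0,M^2]}X_i\big)\le C_0\qquad(M\ge1,\ 1\le\lambda\le1+1/M).\tag{4.2}$$

#### 4.1.1 Finite chains at critical load

A *critical chain* on a finite set $B$ has arrival rate $1$, and its service rate $\mu_i$ is a nondecreasing function of the set of other queues that are empty. This rate is $1$ if there is no such queue, and $1+r_{ij}$ if $j$ is the only one. The matrix $(r_{ij})$ is symmetric with zero diagonal. The $S$-chains of a critical chain, for $S\subset B$, are again critical.

Let $\partial_1$ and $\partial_2$ be the sets of states with at least one and at least two empty queues. Put $E_k=\{\min_iq_i\le k\}$. Off $\partial_1$, the generator is the discrete Laplacian. For $W=\sum_iv_iq_i$,
$$\mathcal LW=\begin{cases}0&\text{off }\partial_1,\\ v_j-\sum_ir_{ji}v_i&\text{if }j\text{ is the only empty queue.}\end{cases}\tag{4.3}$$
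We write $m(f;F)=\sum_{q\in F}m(q)f(q)$.

**Definition 4.1.** A set $S\subset B$ with $|S|\ge2$ is a *trap* if the balance equations of the $S$-chain have a nonzero solution $m\ge0$ with $m(\partial_1)<\infty$. The total mass of $m$ may be infinite.

The balance equations imply that $m>0$ and that $m(q)\le Cm(q')$ for neighbouring states. Hence $m(E_k)<\infty$ for all $k$, and $m(\mathcal Lf)=0$ for every bounded $f$ supported in some $E_k$.

**Lemma 4.2.** *Let $S$ be a trap, with measure $m$.*

*(i) We have $m(|q|\le M)=o(M)$ as $M\to\infty$.*

*(ii) Start the $S$-chain at $0$. The time it spends at $0$ during $[0,t]$, divided by $\sqrt t$, tends to infinity in probability.*

*Proof.* (i) Taking $f=\mathbf 1_{\{q_i\le k\}}$ gives
$$m(q_i=k)=m(\mu_i;q_i=k+1)\ge m(q_i=k+1).$$
Thus $m(|q|\le M)\le(M+1)m(\partial_1)$.

Off $\partial_1$ we have $\mathcal L|q|\ge1/(16|q|)$. Indeed, the Euclidean norm is convex, and some coordinate satisfies $q_i^2\le|q|^2/2$. Along that coordinate, the second derivative of the norm is at least $(|q|^2/2)/(2|q|)^3$ within distance one of $q$. On $\partial_1$ we have $\mathcal L|q|\ge-C$.

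Now take $f(q)=-(M-|q|)_+^2/(2M)$. Taylor's formula gives
$$\mathcal Lf\ge(1-|q|/M)_+\,\mathcal L|q|-CM^{-1}\mathbf 1_{\{|q|\le M+1\}}.$$
Integrating against $m$ and letting $M\to\infty$ shows that $1/(1+|q|)$ is $m$-integrable. Dominated convergence then gives (i).

(ii) A cycle starts at $0$ and ends at the next return to $0$, if there is one. The expected time spent in a set $F$ during a cycle is at most $m(F)/m(0)$. This is the minimality of the excursion measure among invariant measures [16, Theorem 1.7.6], applied to the jump chain. It does not require recurrence.

Fix $K$ and $K'$. By (i), the expected time spent in $\{|q|\le K'\sqrt t\}$ during the first $\lceil K\sqrt t\rceil$ cycles is $o(t)$. By (4.1), the chain leaves this set before time $t$ with probability at most $C/K'^2$. Since $K'$ is arbitrary, these cycles are completed by time $t$ with probability tending to one. Each cycle contains an independent exponential holding time at $0$, and $K$ is arbitrary. ∎

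The next lemma says that simultaneous idleness is negligible unless a trap is responsible for it.

**Lemma 4.3.** *Let $\nu_n$ be measures on $\mathbb N^B$, finite on each $E_k$, with $\sup_n\nu_n(\partial_1)<\infty$. Suppose that $\nu_n(\mathcal Lf)\to0$ for every bounded $f$ supported in some $E_k$. If $\limsup\nu_n(\partial_2)>0$, then some trap $S\subset B$ satisfies $\limsup\nu_n(q_S=0)>0$.*

*Proof.* Taking $f=\mathbf 1_{\{q_i\le k\}}$ gives $\nu_n(q_i=k+1)\le\nu_n(q_i=k)+o(1)$. Hence $\nu_n(E_k)$ is bounded for each $k$.

Work in $(\mathbb N\cup\{\infty\})^B$ with the point $(\infty,\dots,\infty)$ removed. There the sets $E_k$, $\partial_1$, $\partial_2$ and $\{q_S=0\}$ are compact and open. A subsequence of $\nu_n$ converges vaguely to a measure $\nu$ with $\nu(\partial_1)<\infty$ and $\nu(\partial_2)>0$.

Extend $\mathcal L$ by treating infinite coordinates as frozen and busy. For $S\neq\emptyset$ and $x\in\mathbb N^S$, let $f$ be the indicator of
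$$\{q_S=x,\ q_i>k\text{ for all }i\notin S\}.$$
Then $\mathcal Lf$ is continuous with compact support, so $\nu(\mathcal Lf)=0$. Let $k\to\infty$. By dominated convergence, the restriction of $\nu$ to the states whose finite coordinates are exactly $S$ solves the balance equations of the $S$-chain.

One of these restrictions charges $\partial_2$. The corresponding $S$ is a trap, and the restriction gives positive mass to $q_S=0$. ∎

**Lemma 4.4.** *Suppose that the largest eigenvalue of $(r_{ij})$ is at least $1$. Let $Y(t)$ be the time spent in $\partial_1$ during $[0,t]$. There is $p_0>0$ such that, for every $K$,*
$$\liminf_{t\to\infty}\ \inf_{\|q\|_\infty\le\sqrt t}\mathbb P_q\big(Y(2t)\ge K\sqrt t\big)\ge p_0 .$$

*Proof.* Fix $K$, and take any sequence $t\to\infty$ with admissible initial states. Let $\tau$ be the smallest of three times: $t$, the time at which $Y$ reaches $K\sqrt t$, and the first time at which all queues of some trap are empty. Define
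$$\nu_t(F)=t^{-1/2}\,\mathbb E\int_0^\tau\mathbf 1_F(Q(s))\,ds .$$
Then $\nu_t(\partial_1)\le K$, and $\nu_t(q_S=0)=0$ for every trap $S$. Dynkin's formula gives $|\nu_t(\mathcal Lf)|\le2\|f\|_\infty/\sqrt t$. Let $Z(s)$ be the time spent in $\partial_2$ during $[0,s]$. By Lemma 4.3, the variable $Z(\tau)/\sqrt t$, which is at most $K$, tends to $0$ in mean.

Let $v\ge0$ be a Perron vector with $\sum_iv_i=1$, and put $W=\sum_iv_iq_i$. By (4.3), $\mathcal LW\le\mathbf 1_{\partial_2}$. Put $c=\frac13\sum_iv_i^2$. We have $e^{-y}\ge1-y$ for all $y$, and $e^{-y}\ge1-y+y^2/3$ on $[0,1]$. Applying the second bound to arrivals and the first to departures gives, for $0<u\le1$,
$$\mathcal Le^{-uW}\ge\big(cu^2-u\mathbf 1_{\partial_2}\big)e^{-uW}.$$
So $\exp\big(-uW(s)-cu^2s+uZ(s)\big)$ is a submartingale. Take $u=2/(c\sqrt t)$ and stop at $\tau$. Since $W(0)\le\sqrt t$ and $W\ge0$,
$$e^{-2/c}\le\mathbb P(\tau<t)+e^{-4/c}+o(1).$$

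Put $p_0=e^{-2/c}-e^{-4/c}$. On $\{\tau<t\}$, either $Y(t)\ge K\sqrt t$ already, or some trap $S$ is empty at time $\tau$. In the second case, the queues in $S$ are dominated after $\tau$ by the $S$-chain started at $0$. By Lemma 4.2(ii), $Y(2t)\ge K\sqrt t$ then holds with conditional probability tending to one. ∎

#### 4.1.2 A block estimate

Assume $R>1$. Truncate $(r_j)$ to a large ball and multiply it by a constant slightly below one. This gives a symmetric, finitely supported $\tilde r$ with $\sum_j\tilde r_j>1$ and a common value $\varrho>0$ on the unit vectors. On the lattice and on all large tori,
$$\mu_i(q)\ge1+\max_j\tilde r_{j-i}\zeta_j.$$
The critical chain on a finite set with the rates on the right is called the *reference chain*. At critical load it dominates the true process on that set.

Fix a cube $B=\{0,\dots,n_0-1\}^d$ on which $(\tilde r_{j-i})$ has largest eigenvalue at least $1$. Such a cube exists because the Rayleigh quotient of the constant vector tends to $\sum_j\tilde r_j$ as $n_0\to\infty$.

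A *block* is a box with first side between $n$ and $2n$ and all other sides $n_0$. Given a level $M$, the excess backlog of a block $\Lambda$ is
$$V_\Lambda(q)=\sum_{i\in\Lambda}(q_i-M)_+ .$$

**Lemma 4.5.** *For every sufficiently large $n$ and every $b>0$, there is $M_0\ge1$ such that the following holds for all $M\ge M_0$. Let $\Lambda,\Lambda'$ be blocks that are equal or consecutive along the first axis. Run the reference chain on $\Lambda\cup\Lambda'$ from any state with $V_{\Lambda'}=0$. Then, with probability at least $1-1/n$,*
$$\max_{i\in\Lambda}q_i(M^2)\le M/2\qquad\text{or}\qquad V_\Lambda(Q(M^2))\le V_\Lambda(Q(0))-5bM .$$

*Proof.* Put $T=M^2$, $\beta=1/\log n$ and $J=[T-2\beta^2T,T]$. Let $Y_i$ be the idle time of queue $i$ during $J$. We choose $n$ first, then constants $C_1$ and $K$, and finally $M_0$.

*Step 1: one queue has a large idle time.* The block $\Lambda'$ contains $\lfloor n/n_0\rfloor$ disjoint copies of $B$. Their reference chains, started from the given state, are independent and dominate the chain under study. Each is in turn dominated by independent critical $M/M/1$ queues started at most at $M$.

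By the invariance principle, for large $M$, all queues of a given copy are at most $\beta M$ at the start of $J$ with probability at least $(c\beta)^{|B|}$. Apply Lemma 4.4 with $t=\beta^2T$. For any prescribed $K$ and all large $M$, some $j\in\Lambda'$ has $Y_j\ge KM$, except with probability at most
$$\exp\big(-c'n(\log n)^{-|B|}\big).$$
The constant $c'$ does not depend on $K$.

*Step 2: the noise is small.* For large $M$, we have $\operatorname{osc}_JX_i\le M/2$ for all $i\in\Lambda$, except with probability at most $Cne^{-c(\log n)^2}$. Fix $n$ so large that this bound and the previous one sum to at most $1/(2n)$.

The processes $\mathcal M_i(t)=q_i(t)-q_i(0)-\int_0^t(1-\mu_i\eta_i)\,ds$ are martingales with unit jumps and bounded jump rates. Choose $C_1=C_1(n)$ such that, except with probability $1/(2n)$, all the $X_i$ and $\mathcal M_i$, $i\in\Lambda\cup\Lambda'$, have oscillation at most $C_1M$ on $[0,T]$. We now work outside the three exceptional events.

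*Step 3: idleness spreads or removes backlog.* If every queue of $\Lambda$ is empty at some time in $J$, then (4.1) gives the first alternative.

Otherwise, take a nearest-neighbour path $j=i_0,i_1,\dots$ in $\Lambda\cup\Lambda'$ that ends at a queue with no idle time in $J$. Its length is at most $n_1=|\Lambda\cup\Lambda'|$. Put $\theta=\varrho/(2+2\varrho)$, and let $k\ge1$ be the first index with $Y_{i_k}<\theta^kKM$. For $i=i_k$,
$$1-\mu_i\eta_i\le(1+\varrho)\zeta_i-\varrho\,\zeta_{i_{k-1}} .$$
The integral of the right side over $J$ is at most $-\frac\varrho2\theta^{k-1}KM$. Using (4.1) before $J$, we get
$$q_i(T)\le q_i(0)+2C_1M-\tfrac\varrho2\theta^{n_1}KM\le q_i(0)-(5b+n_1C_1+1)M,$$
provided $K$ was chosen large enough.

This forces $q_i(0)>M$, so $i\in\Lambda$. The term of $V_\Lambda$ indexed by $i$ drops by at least $(5b+n_1C_1)M$. Every other term rises by at most $C_1M$. This gives the second alternative. ∎

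#### 4.1.3 An automaton with unbounded backlogs

Consider cells $(x,k)$, with row $k\ge1$ and column $x$ in $\mathbb Z$ or in $\mathbb Z/L\mathbb Z$, $L\ge4$. Given a set $\mathcal C$ of *bad* cells, put $H_x(0)=0$ and
$$H_x(k)=\begin{cases}(H_x(k-1)-5)_+&\text{if }(x,k)\notin\mathcal C\text{ and }\min_{|y-x|\le1}H_y(k-1)=0,\\ H_x(k-1)+1&\text{otherwise.}\end{cases}\tag{4.4}$$

**Proposition 4.6.** *For every $a\ge4$ there is $\varepsilon>0$ with the following property. If $\mathcal C$ is random and $\mathbb P(A\subset\mathcal C)\le\varepsilon^{2|A|}$ for every finite set $A$ of cells, then for all $x$ and all $k,h\ge1$,*
$$\mathbb P(H_x(k)\ge h)\le h^{1-a}\quad\text{on }\mathbb Z,\qquad\qquad \mathbb P(H_x(k)\ge h)\le h^{1-a}+k^2e^{-L}\quad\text{on }\mathbb Z/L\mathbb Z .$$

*Proof.* Call a cell *free* if $H=0$ there, and *jammed* otherwise. All cells of row $0$ are free. A *diagram* is the evolution generated by a finite set of bad cells, up to a last row that contains a free cell. In a diagram, a *stick* is a maximal vertical run of jammed cells. Its first cell is bad. Two sticks are *adjacent* if they lie in neighbouring columns and share a row.

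*Step 1: the sticks form a forest.* By (4.4), each free cell has a free cell in the preceding row at distance at most one. It is therefore joined to row $0$ by a *barrier* of free cells $(y(k),k)$ with $|y(k)-y(k-1)|\le1$. Consider a nearest-neighbour path that avoids a barrier and stays in its rows. Along this path the quantity $x-y(k)$ changes by at most one per step and never vanishes, so it keeps its sign.

Suppose there is a cycle of sticks. Let $I$ be a stick of the cycle whose first row $s$ is latest, and let $x$ be its column. Both neighbours of $I$ on the cycle contain row $s$, so they lie in columns $x-1$ and $x+1$. The rest of the cycle gives a jammed path from $(x-1,s)$ to $(x+1,s)$ that stays in rows at most $s$ and avoids $I$. But $(x,s-1)$ is free, and its barrier, extended by the cell $(x,s)$, separates the two endpoints. This is a contradiction on $\mathbb Z$.

On the ring, lift the picture to $\mathbb Z$. The translates of the same barrier force the lifted path to run from $(x-1,s)$ to $(x+1-L,s)$. Row $s$ contains a free cell, because the last row does. A lift of this cell lies between the two endpoints, and its barrier gives the contradiction.

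*Step 2: sticks are covered on both sides.* Let $I$ be a stick in column $x$. Say that row $u$ is *covered on the right* if $(x,u+1)$ is bad or $(x+1,u)$ is jammed. Define left covering symmetrically.

At a row that is uncovered on either side, the next step lowers $H_x$ by $5$. Every other step raises it by at most $1$. Hence:

> (C) If $I$ has first row $s$ and contains row $s+h$, then on each side at most $h/6$ rows of $[s,s+h)$ are uncovered.

*Step 3: witnesses and their weights.* Give every bad cell two *marks*, $+$ and $-$. A prescribed set $A$ of marks is present with probability at most $\varepsilon^{|A|}$. For a family $\mathcal F$ of finite sets of marks, define its *weight* by
$$w(\mathcal F)=\inf\Big\{\sum_{A\in\mathcal A}\varepsilon^{|A|}:\ \text{every member of }\mathcal F\text{ contains a member of }\mathcal A\Big\}.$$
This is the covering notion studied by Talagrand [14]. The weight bounds the probability that some member of $\mathcal F$ is present, and it is subadditive. If every member of $\mathcal F$ contains *disjoint* members of $\mathcal F_1$ and $\mathcal F_2$, then $w(\mathcal F)\le w(\mathcal F_1)w(\mathcal F_2)$.

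For a stick $I$ in column $x$, let $F^+(I)$ consist of:

- the $+$ marks in $I$;
- all marks in the branches of the forest that are attached to $I$ through a stick of column $x+1$.

For an interval $U$ such that $I$ contains the rows $U\cup(U+1)$, let $G^+(I,U)$ be the union of:

- the $+$ marks in $\{x\}\times(U+1)$;
- the sets $F^+(J)$, where $J$ ranges over the sticks of column $x+1$ that meet $U$.

By Step 1, these pieces are disjoint subsets of $F^+(I)$, and they omit the marks of the first cell of $I$. Define $F^-$ and $G^-$ symmetrically.

We use two families, each collected over all diagrams and restricted to sets of at most $j$ marks.

- Fix a column, a first row and a sign. Collect the sets $F^\pm(I)$ for which $I$ has at least $h$ cells. Let $\psi_j(h)$ be the supremum of the weights of these families.
- Fix a column, an interval $U$ of $h$ rows and a sign. Collect the sets $G^\pm(I,U)$ for which at least half of $U$ is covered on that side. Let $\phi_j(h)$ be the supremum of the weights, with $\phi_j(0)=1$.

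We prove by induction on $j$ that, for $\kappa$ small and $\varepsilon\le10^{-a}\kappa$,
$$\psi_j(h)\le\kappa h^{-a}\qquad(h\ge1).\tag{4.5}$$
For $j=0$ the families are empty. Assume (4.5) for $j$.

*Step 4: the bound on $\phi_j$.* We claim that
$$\phi_j(h)\le C_a\kappa h^{2-a}\qquad(h\ge1),\tag{4.6}$$
where $C_a$ depends only on $a$. Say that a stick has *class* $i\ge0$ if its number of cells is in $[2^i,2^{i+1})$. A stick of class $i$ that meets $U$ has at most $h+2^{i+1}$ possible first rows. If half of $U$ is covered, one of three cases occurs.

First, at least $h/4$ cells of $\{x\}\times(U+1)$ may be bad. This has weight at most $(4e\varepsilon)^{\lceil h/4\rceil}\le C_a\kappa h^{2-a}$.

Second, a neighbouring stick of a class with $2^i>h$ may meet $U$. This has weight at most
$$\sum_{2^i>h}3\cdot2^i\,\kappa2^{-ia}\le6\kappa h^{1-a}.$$

Otherwise, the classes with $2^i\le h$ cover at least $h/4$ rows. Since $\sum_{i\ge0}\frac1{(i+1)(i+2)}=1$, one of these classes contributes at least $m_i=\lceil h/b_i\rceil$ sticks, where $b_i=2^{i+3}(i+1)(i+2)$. Their sets $F^\pm(J)$ are disjoint, so the weight is at most
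$$\binom{3h}{m_i}(\kappa2^{-ia})^{m_i}\le\theta_i^{m_i},\qquad\theta_i=3e\kappa b_i2^{-ia}.$$
For small $\kappa$, all $\theta_i$ are at most $1/2$. Then
$$\theta_i^{m_i}\le\theta_i2^{1-m_i}\le C_a\theta_i(b_i/h)^{a-2}.$$
The series $\sum_ib_i^{a-1}2^{-ia}$ converges, which proves (4.6).

Taking $C_a\kappa\le1/2$, we also obtain
$$\sum_{u\in\mathbb Z}\phi_j(|u|)\le3.\tag{4.7}$$

*Step 5: the bound on $\psi_{j+1}$.* Let $I$ and $J$ be adjacent sticks in columns $x$ and $x+1$, with first rows $s$ and $s'$. Define their *link* by
$$G(I,J)=\begin{cases}G^+(I,[s,s'))&\text{if }s\le s',\\ G^-(J,[s',s))&\text{if }s'<s.\end{cases}$$
By (C), for given $x,s,s'$, the links with at most $j$ marks have weight at most $\phi_j(|s-s'|)$. By Step 1, the link, the set $F^+(J)$ and the $+$ mark of the first cell of $I$ are disjoint subsets of $F^+(I)$.

By symmetry it suffices to treat the sign $+$. Suppose that $I$ has at least $h$ cells and $|F^+(I)|\le j+1$. If $h<10$, its first cell alone gives weight at most $\varepsilon\le\kappa h^{-a}$.

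If $h\ge10$, put $h'=\lfloor(h-1)/3\rfloor\ge h/5$. Divide $[s,s+3h')$ into consecutive intervals $U_1,U_2,U_3$ of $h'$ rows. By (C), each is at least half covered. There are two cases.

- If no stick of column $x+1$ meets both $U_1$ and $U_3$, then $G^+(I,U_1)$ and $G^+(I,U_3)$ are disjoint. This case has weight at most $\phi_j(h')^2$.
- Otherwise such a stick $J$ exists, and it has at least $h'$ cells. Use $F^+(J)$, the link $G(I,J)$ and the first mark of $I$, and sum over $s'$ with (4.7). This case has weight at most $3\varepsilon\psi_j(h')$.

The sets $G^+(I,U_1)$, $G^+(I,U_3)$, $F^+(J)$ and $G(I,J)$ omit the first mark of $I$, so each has at most $j$ marks. Since $2(a-2)\ge a$,
$$\psi_{j+1}(h)\le5^a(C_a^2\kappa+3\varepsilon)\,\kappa h^{-a}\le\kappa h^{-a}$$
for small $\kappa$. This proves (4.5) for all $j$.

*Step 6: conclusion.* The value $H_x(k)$ depends on finitely many cells, so we may take $\mathcal C$ finite, with a deterministic bound on its size. Suppose that row $k$ contains a free cell, which is then automatic on $\mathbb Z$. If $H_x(k)\ge h$, then $(x,k)$ lies in a stick with first row $k-m+1$ for some $m\ge h$. By (4.5), this has probability at most
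$$\sum_{m\ge h}\kappa m^{-a}\le h^{1-a}.$$

On the ring, it remains to bound the probability that some row $K\le k$ is entirely jammed. Take the first such $K$ and a free cell $(x,K-1)$. Then $(x,K)$ is bad. Removing it from $\mathcal C$ gives a diagram whose last row has exactly one free cell. The other cells of that row lie in a path of sticks $I_1,\dots,I_{L-1}$.

The $+$ marks of the first cells of these sticks and the $L-2$ links $G(I_i,I_{i+1})$ are pairwise disjoint. Indeed, different links use different marks on the path and different branches hanging from it. Sum over $K$, over $x$ and over the first rows, using (4.7). The probability is at most
$$k^2L\,\varepsilon^{L-1}3^{L-2}\le k^2e^{-L}.\qquad\blacksquare$$

#### 4.1.4 Proof of Theorem 3.1

Take $a=p+3$, and let $\varepsilon$ be given by Proposition 4.6. Let $\gamma\in(0,1/4)$ be small, depending only on $\varepsilon$. Choose the following constants, in this order:

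1. $n\ge4/\gamma$, large enough for Lemma 4.5;
2. $b$, such that $C_0^{|\Lambda|}e^{-b}\le\gamma$ for every block $\Lambda$;
3. $M\ge M_0$;
4. $\delta\le1/M$, such that Poisson arrivals of rate $\delta$ per site occur in three given blocks during a time $M^2$ with probability at most $1/n$.

By monotonicity it suffices to treat $\lambda=1+\delta$. Split the arrivals into a stream of rate $1$ and an *extra* stream of rate $\delta$. Cut the tube $\mathbb Z\times\{0,\dots,n_0-1\}^{d-1}$ into consecutive blocks $\Lambda_x$. The $k$-th *step* is the time interval $[(k-1)M^2,kM^2]$. Put
$$V_x(k)=\frac{V_{\Lambda_x}(Q(kM^2))}{bM},\qquad\omega_x(k)=\frac1{bM}\sum_{i\in\Lambda_x}\operatorname{osc}_{\text{step }k}X_i .$$
The variables $\omega_x(k)$ are independent. By (4.1) and (4.2),
$$V_x(k)\le V_x(k-1)+\omega_x(k),\qquad\mathbb E\,e^{b(\omega_x(k)-1)}\le\gamma.\tag{4.8}$$

*Failures.* Say that the cell $(x,k)$ *fails* if either of the following happens during step $k$:

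- an extra arrival occurs in $\Lambda_{x-1}\cup\Lambda_x\cup\Lambda_{x+1}$;
- for some $y$ with $|y-x|\le1$ and $V_y(k-1)=0$, the conclusion of Lemma 4.5 with $(\Lambda,\Lambda')=(\Lambda_x,\Lambda_y)$ fails for the reference chain restarted from $Q((k-1)M^2)$.

Given the past, a cell fails with probability at most $4/n\le\gamma$. Failures in one row are conditionally independent when their columns are at mutual distance at least three. Hence all cells of a finite set $A$ fail with probability at most $\gamma^{|A|/5}$.

If $(x,k)$ does not fail and $V_y(k-1)=0$ for some $|y-x|\le1$, comparison with the reference chain gives
$$V_x(k)\le(V_x(k-1)-5)_+.\tag{4.9}$$

*Large increments.* Define $\Delta_x(0)=0$ and
$$\Delta_x(k)=(\Delta_x(k-1)+\omega_x(k)-1)_+.$$
Thus $\Delta_x(k)$ is the largest sum of $\omega_x-1$ over a possibly empty interval ending at $k$. By (4.8), $\mathbb P(\Delta_x(k)>y)\le e^{-by}$.

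Suppose that $\Delta>0$ on all of $A$. Working downwards in each column, cover $A$ by disjoint vertical intervals, each with its top cell in $A$ and with a positive sum of $\omega-1$. A given such family, of total length $m\ge|A|$, occurs with probability at most $\gamma^m\le\gamma^{|A|/2}\gamma^{m/2}$. There are at most $2^{|A|}$ choices of top cells, and $\sum_{m\ge1}\gamma^{m/2}\le1$. Therefore
$$\mathbb P(\Delta>0\text{ on }A)\le(2\sqrt\gamma)^{|A|}.$$

*Comparison with the automaton.* Declare $(x,k)$ bad if it fails, if $\Delta_x(k)>0$, or if $\Delta_x(k-1)>0$. If all of $A$ is bad, one of these reasons applies to at least a third of its cells. For non-empty $A$ and $\gamma$ small enough,
$$\mathbb P(A\subset\mathcal C)\le3\cdot2^{|A|}(2\gamma^{1/5})^{|A|/3}\le\varepsilon^{2|A|}.$$

Let $H$ be given by (4.4). We show by induction on $k$ that
$$V_x(k)\le H_x(k)+\Delta_x(k).\tag{4.10}$$
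In the second case of (4.4), this follows from (4.8). In the first case, $\Delta_x(k-1)=0$, and $H_y(k-1)=0$ for some $|y-x|\le1$. Then either $k=1$ or $(y,k-1)$ is not bad, so $\Delta_y(k-1)=0$. The induction hypothesis gives $V_y(k-1)=0$, and (4.9) gives (4.10).

For the block $\Lambda_0$ containing the origin, we conclude that
$$q_0(kM^2)\le M+bM\big(H_0(k)+\Delta_0(k)\big).\tag{4.11}$$
By Proposition 4.6, the right side has a $p$-th moment bounded uniformly in $k$. Since $q_0(t)$ is stochastically increasing in $t$, the theorem follows. ∎

#### 4.1.5 Proofs of Propositions 3.3 and 3.4

We return to the original time scale. Suppose that $\lambda$ is stable. Stationarity gives
$$\lambda\pi_\lambda(q_0=k)=\pi_\lambda(\mu_0;q_0=k+1).$$
Summing over $k$ yields
$$\lambda=\pi_\lambda(\eta_0\mu_0).\tag{4.12}$$
Write $z=\pi_\lambda(q_0=0)$.

*Proof of Proposition 3.3.* (a) The function $y\mapsto g(\xi-y)-g(\xi)$ is concave and vanishes at $0$, so it is subadditive. Hence $\mu_0\le\mu^*(1+\sum_jr_j\zeta_j)$, and (4.12) gives $\lambda\le\mu^*(1-z+Rz)\le\mu^*$.

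(b) The Shannon rate is proportional to $\int_1^{1+\sigma}ds/(s+x)$. It follows that $g(x)\le\mu^*(1+\xi)/(1+x)$ on $[0,\xi]$. Put $y_i=\eta_i/(1+I_i)$, a stationary random field under $\pi_\lambda$. Then
$$(1+\xi)\,\pi_\lambda(y_0)^2\le\pi_\lambda\Big(y_0^2+\sum_jl_jy_0y_j\Big)\le\pi_\lambda\big(y_0^2(1+I_0)\big)=\pi_\lambda(y_0).$$
The first inequality follows from the hypothesis and the spectral representation of the covariance of $y$. The second uses $2y_0y_j\le y_0^2\eta_j+y_j^2\eta_0$, translation invariance and the symmetry of $l$. (This is a stationary form of the inequality between spread and magnitude [15].) Thus $\pi_\lambda(y_0)\le1/(1+\xi)$, and (4.12) gives $\lambda\le\mu^*$. ∎

*Proof of Proposition 3.4.* For $\lambda<\lambda_c$, (4.12) gives $\lambda\le\mu^*+\operatorname{Lip}(g)\,\xi z$. For the process started empty and every $t$, we therefore have
$$\mathbb P(q_0(t)=0)\ge z\ge\frac{\lambda-\mu^*}{\operatorname{Lip}(g)\,\xi}.$$
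Let $\lambda\uparrow\lambda_c$ at fixed $t$, using Lemma A.1(iii). At $\lambda_c$ the idle probability stays bounded away from zero, so Lemma A.1(iv) gives stability. ∎

### 4.2 Stationary distribution

*Proof of Theorem 3.5.* Choose an integer $\rho\ge1$ such that
$$\mu':=g\Big(\sum_{\|j\|_\infty\le\rho}l_j\Big)<\lambda.$$
Put $\alpha=(\lambda-\mu')/2$ and $\bar\mu=g(0)$. Call site $i$ *regular* if, for all $0\le s\le t$,
$$A_i[0,t]-D_i([0,t]\times[0,\mu'])\ge\alpha t-c_0,\qquad D_i((s,t]\times[0,\bar\mu])\le\bar\mu(t-s)+\tfrac\alpha4t+c_0 .$$
These events are independent across sites. By the law of large numbers, each has probability at least $1/2$ when $c_0$ is large.

Suppose that $i$ is regular and that all sites within sup-distance $\rho$ of $i$ are busy during $[0,s)$. Then
$$q_i(t)\ge q_i(0)-2c_0+\tfrac34\alpha t-\bar\mu(t-s)_+.\tag{4.13}$$

Let $\Gamma_m=[-m\rho,m\rho]^d$, and fix an integer $k_0\ge2c_0+\bar\mu+1$. By forcing arrivals and forbidding services during one unit of time, we see that
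$$\pi(q_i\ge k_0\text{ for all }i\in\Gamma_m)\ge c^{|\Gamma_m|}$$
for some $c>0$. Start from $\pi$, and suppose that this event holds and that all sites of $\Gamma_m$ are regular. By (4.13) with $s=0$, all of $\Gamma_m$ is busy up to time $1$.

Put $\Theta=1+\alpha/(4\bar\mu)$. If $\Gamma_{j+1}$ is busy up to time $s$, then (4.13) gives $q_i(t)\ge1+\alpha t/2$ for $i\in\Gamma_j$ and $t\le\Theta s$. By induction, $q_0(\Theta^m)\ge\alpha\Theta^m/2$. Stationarity now gives
$$\pi(q_0\ge\alpha\Theta^m/2)\ge(c/2)^{|\Gamma_m|}.$$
Taking $m$ of order $\log k$ proves the theorem. ∎

*Proof of Theorem 3.6(a).* Rescale time so that $\mu_N^*=1$. We show that the critical chain on the torus has no trap. Otherwise, let $S$ be a trap that is minimal for inclusion, with measure $m$. We work with the $S$-chain and put
$$W=\sum_{i\in S}q_i,\qquad a_k=m(W=k),\qquad u_k=m(\partial_1\cap\{W>k\}).$$

Testing with $\mathbf 1_{\{W\le k\}}$ gives
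$$m(\mathcal LW;W=k+1)=|S|(a_{k+1}-a_k).$$
The function $\mathcal LW$ is bounded and vanishes off $\partial_1$, so $a_k$ converges. By Lemma 4.2(i), the limit is zero. Hence
$$m(\mathcal LW;W>k)=-|S|a_k<0 .$$
By (4.3), $\mathcal LW\ge(1-R_N)\mathbf 1_{\partial_1}-C\mathbf 1_{\partial_2}$. It follows that, for some $c>0$,
$$m(\partial_2\cap\{W>k\})\ge cu_k,\qquad a_k\le Cu_k.\tag{4.14}$$

The sequence $u_k$ does not decay exponentially. If it did, $m$ would have all moments by (4.14), and so $m(\mathcal Lf)=0$ for $f=\prod_{i\in S}q_i$. This is impossible, because $\mathcal Lf\ge0$ everywhere, with strict inequality when exactly one queue is empty. We can therefore choose $k_n\to\infty$ with $u_{k_n-n}/u_{k_n+n}\to1$.

Let $\nu_n$ be the restriction of $m$ to $\{W>k_n\}$, divided by $u_{k_n}$. Then $\nu_n(\partial_1)=1$ and $\nu_n(\partial_2)\ge c$. Let $f$ be bounded and supported in $E_j$. Since $m(\mathcal L(f\mathbf 1_{\{W>k\}}))=0$,
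$$|m(\mathcal Lf;W>k)|\le C\,m\big(E_{j+1}\cap\{k\le W\le k+1\}\big)\le C_j\,(u_{k-j-2}-u_{k+1}).$$
For the last inequality, empty a shortest queue. This map is boundedly many-to-one on $E_{j+1}$ and changes $m$ by a bounded factor.

Thus $\nu_n(\mathcal Lf)\to0$. Lemma 4.3 gives a trap $S'\subset S$ with $\limsup\nu_n(q_{S'}=0)>0$. Since $\nu_n(q_S=0)=0$, we have $S'\ne S$, which contradicts minimality.

A stationary distribution at $\lambda=1$ would make the whole torus a trap, so none exists. The stationary mean is increasing in $\lambda$. If it stayed bounded as $\lambda\uparrow1$, tightness would produce a stationary distribution at $\lambda=1$. ∎

*Proof of Theorem 3.6(b).* By comparison and translation invariance, it suffices to bound $\sup_t\mathbb E\|Q(t)\|_\infty^p$ for the reference chain on one fixed block $\Lambda$, started empty. This bound gives tightness on every large torus, and hence positive recurrence by irreducibility. The stationary moment bound then follows from Fatou's lemma.

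Apply Lemma 4.5 with $\Lambda=\Lambda'$ and $b=1$. Only its first alternative can occur. By (4.2), the variable $M^{-1}\max_{i\in\Lambda}\operatorname{osc}_{[0,M^2]}X_i$ has $L^{2p+4}$ norm $O(\log n)$, uniformly in $M$. Fix $n$ large. For $M\ge M_0$ and $\|q\|_\infty\le M$, (4.1) and the Cauchy–Schwarz inequality give
$$\mathbb E_q\|Q(M^2)\|_\infty^{p+2}\le M^{p+2}\Big(2^{-p-2}+C_p\,n^{-1/2}(\log n)^{p+2}\Big)\le\tfrac12M^{p+2}.$$

Set $t_0=0$, $\bar M_k=\max(M_0,\|Q(t_k)\|_\infty)$ and $t_{k+1}=t_k+\bar M_k^2$. By induction, $\mathbb E\bar M_k^{p+2}\le2M_0^{p+2}$. By (4.1) and (4.2),
$$\mathbb E\int_{t_k}^{t_{k+1}}\|Q(t)\|_\infty^p\,dt\le C\,\mathbb E\bar M_k^{p+2}\le C'.$$
Since $t_k\ge k$, we get $\int_0^k\mathbb E\|Q(t)\|_\infty^p\,dt\le C'k$. The integrand is nondecreasing in $t$, so it is at most $C'$. ∎

### 4.3 Long Time behavior

*Proof of Theorem 3.8.* Rescale time by $\mu_N^*\ge\mu^*$. Cut the closed tube $(\mathbb Z/N\mathbb Z)\times\{0,\dots,n_0-1\}^{d-1}$ into $L=\lfloor N/n\rfloor$ blocks. For large $N$, the argument of Section 4.1.4 applies with the same constants and gives (4.11).

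Since $H_0(k)\le k$, the second bound of Proposition 4.6 yields
$$\mathbb E[H_0(k)^p]\le C+k^{p+2}e^{-L}.$$
This is bounded for $k\le e^{L/(p+2)}$. Monotonicity in time completes the proof. ∎

## 5 Extensions, variants, and open problems

### 5.1 Possible generalizations

The proof of Theorem 3.1 uses the physical model only through monotonicity and the gains $r_j$. It is natural to try it on other periodic layouts, with $R$ replaced by a spectral radius. Proposition 4.6 is independent of the queueing model and may be useful in other systems where damage accumulates until it is repaired from the outside.

### 5.2 Open problems

- For Shannon rates on $\mathbb Z^d$, what happens when $R\le1$ but the condition of Proposition 3.3(b) fails?
- Can $\lambda_c-\mu^*$ be bounded explicitly from below when $R>1$?
- Is the order of the lower bound in Theorem 3.5 correct for $d\ge2$?
- Is $\pi_\lambda$ the only translation-invariant stationary distribution for $\mu^*<\lambda\le\lambda_c$?

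## A Appendix

**Lemma A.1 (Construction and monotonicity).**

*(i) Equation (2.1) has a pathwise unique solution on $\mathbb Z^d$. It is monotone in the initial state and in $\lambda$.*

*(ii) Let $Q'$ be a chain on a finite set $S$ that uses the same service points as $Q$ and at least the same arrivals. Suppose that $\mu_i(q)\ge\mu_i'(q')$ whenever $q\le q'$ on $S$. Then the order $Q\le Q'$ on $S$ is preserved.*

*(iii) For the process started empty, $\mathbb P(q_0(t)=0)$ is continuous in $\lambda$.*

*(iv) Started empty, $Q(t)$ is stochastically increasing in $t$. Either $q_0(t)\to\infty$ in probability, or $Q(t)$ converges in law to a translation-invariant stationary distribution.*

*Proof.* For (ii), argue by induction over the Poisson points in $S$. The order could only break at a service point of a queue with $q_i=q_i'>0$. A departure of $Q'$ at such a point is also a departure of $Q$.

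The same argument shows that the $S$-chains decrease as $S\uparrow\mathbb Z^d$. Each site has finitely many relevant Poisson points in bounded time, and the service rates converge because $l$ is summable. Almost surely no service point lies exactly at the limiting rate, since that rate is predictable. The limit therefore solves (2.1) and inherits monotonicity.

Now take two solutions with the same initial state and arrival rates $\lambda,\lambda'$, and put $u(t)=\sup_i\mathbb E|q_i(t)-q_i'(t)|$. Only points used differently because of different rates can increase the discrepancy, so
$$u(t)\le|\lambda-\lambda'|\,t+\operatorname{Lip}(g)\,\xi\int_0^tu(s)\,ds .$$
Grönwall's lemma gives uniqueness and (iii).

For (iv), use Loynes' construction [17]. Extend the Poisson points to negative times and start the network empty at time $-T$. As $T\to\infty$, the solutions increase to a limit with values in $\mathbb N\cup\{\infty\}$. Whether the limit at site $0$ is infinite does not depend on the observation time, because that site has finitely many jumps in any bounded interval. By ergodicity of time shifts, this event has probability zero or one. If it has probability zero, all coordinates are finite by translation invariance, and the limit is a stationary solution of (2.1). ∎
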